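\documentclass[a4paper]{article}
\usepackage[british]{babel}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}

\newcommand\T{\mathcal T}
\newcommand\Pol{\mathcal P}
\newcommand\Cov{\mathcal C}
\newcommand\N{\mathcal N}
\newcommand\B{\mathfrak B}
\newcommand\LK{\textsf{LK}$^p(\T)$}
\newcommand\DPLL{\textsf{DPLL}$(\T)$}
\newcommand\calls{\mathsf{calls}}
\newcommand\var{\mathsf{var}}
\newcommand\lit{\mathsf{lit}_{\Pol}}
\newcommand\dom{\operatorname{dom}}
\newcommand\ran{\operatorname{ran}}
\newcommand\seq{\vdash^{\Pol}}
\newcommand\eps{\varepsilon}

\begin{document}
\title{The cost of procedure calls:\\ a classification of relational theories}
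\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine for which background theories the sequent
calculus \LK\ of Farooque and Graham-Lengrand~\cite{FGL} needs many
lemmas from its decision procedure, and for which ones it pays to cut
on atoms that do not occur in the problem. Problems are
quantifier-free sets of clauses. The theory $\T$ is any inconsistency
predicate, in the sense of~\cite{FGL}, over a finite signature without
function symbols.

For particular theories, such as equality and difference constraints,
\DPLL~\cite{NOT} is known to need exponentially many lemmas unless it
introduces new atoms~\cite{BDM,HHK,RKG}. We give criteria that apply
to all theories of the above kind.

When cuts are restricted to the atoms of the problem, polynomially
many distinct lemmas always suffice if and only if the minimal
inconsistent sets of literals have bounded size. When cuts on new
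atoms are allowed, they suffice if and only if the theory is
axiomatised by finitely many universal clauses.

We then turn to the size of Frege proofs with theory lemmas. For a
theory with such a finite axiomatisation, new atoms can be eliminated
from these proofs at polynomial cost if and only if, again, the
minimal inconsistent sets have bounded size.

When that size is unbounded, the gap that we prove in general is
superpolynomial. If the theory is finitely axiomatised and has
amalgamation, the gap is exponential: some clause sets of size $O(n)$
have polynomial-size proofs in \LK\ with cuts on literals, but need
$2^n$ lemmas without new atoms.
\end{abstract}

\tableofcontents
\newpage

%======================================================================
\section{Theories and calls: Definitions}

This section recalls the theories and the rules of~\cite{FGL} in the
case that we need, and introduces the quantities to be classified.

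\begin{definition}[Literals and gadgets]
We fix finitely many predicate symbols, of arities at most $r$, where
$r\geq1$. A \emph{theory atom} is a predicate symbol applied to
variables. There are also infinitely many \emph{propositional atoms},
about which the theory says nothing. A \emph{literal} is an atom or
its negation, and $l^\perp$ is the opposite of the literal $l$.

A \emph{gadget} is a finite set $G$ of theory literals. Its set of
variables is $\var(G)$, and $G^\perp=\{l^\perp\mid l\in G\}$. A gadget
$K$ is \emph{complete over} a finite set $V$ of variables if it
consists of exactly one of $\alpha,\alpha^\perp$ for each theory atom
$\alpha$ with variables in $V$. Its restriction to $V'\subseteq V$ is
written $K|V'$.
\end{definition}

\begin{definition}[Theories]
A \emph{theory} $\T$ is a class of gadgets, called \emph{conflicts},
such that
\begin{enumerate}
\item every $\{l,l^\perp\}$ is a conflict;
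\item a gadget that includes a conflict is a conflict;
\item if $G\cup\{l\}$ and $G\cup\{l^\perp\}$ are conflicts, then so is $G$;
\item substituting variables for variables in a conflict yields a conflict.
\end{enumerate}
The other gadgets are \emph{consistent}. For a finite set $L$ of
literals, $L\models_\T$ means that $L$ includes a conflict or two
opposite literals.
\end{definition}

\begin{remark}\label{rem:complete}
These are the four axioms of an inconsistency predicate in~\cite{FGL}.
Equality is not built in, but it may be one of the predicates. By the
first three axioms, if $\var(H)\subseteq V$, then $G\cup H$ is a
conflict if and only if $G\cup K$ is one for every $K\supseteq H$ that
is complete over $V$.
\end{remark}

\begin{definition}[Helly number, locality, rank, amalgamation]\strut
\begin{itemize}
\item The \emph{Helly number} of $\T$ is the supremum of the
  cardinalities of its minimal conflicts.
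\item $\T$ is \emph{$k$-local} if every complete conflict has a
  restriction to at most $k$ variables that is a conflict. It is
  \emph{local} if it is $k$-local for some $k$.
\item $\T$ has \emph{rank at most $w$} if the following holds whenever
  $K$ is complete over $V$, $O$ is a gadget and $K\cup O$ is a
  conflict: $(K|V')\cup O$ is a conflict for some $V'\subseteq V$ made
  of $V\cap\var(O)$ and at most $w$ other variables.
\item $\T$ has \emph{amalgamation} if the union of two consistent
  gadgets is consistent whenever both include the same complete gadget
  over a set that contains all their shared variables.
\end{itemize}
\end{definition}

\begin{remark}\label{rem:rank}\strut
\begin{enumerate}
\item Locality says that finitely many universal clauses axiomatise
  $\T$, namely the negations of the conflicts with at most $k$
  variables.
\item A finite Helly number $h$ gives rank at most $rh$. Finite rank
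  gives locality (take $O=\emptyset$).
\item A $k$-local theory with amalgamation has rank at most $k$: use
  locality if $K$ is a conflict, and take $V'=V\cap\var(O)$ otherwise.
\item The theory of triangle-free graphs has Helly number $3$. Those
  of equivalence relations, partial orders and linear orders are local
  and have amalgamation, but their Helly numbers are infinite. That of
  bipartite graphs is not local.
\end{enumerate}
\end{remark}

\begin{definition}[Clause sets and their proofs]
A \emph{clause} is a non-empty disjunction
$l_1\vee^-\cdots\vee^-l_m$ of literals, with negation
$l_1^\perp\wedge^+\cdots\wedge^+l_m^\perp$. The size $|F|$ of a finite
set $F$ of clauses is its number of occurrences of literals.

A \emph{proof} for $F$ is a derivation tree of
$\vdash^{\emptyset}F^\perp$ in the last system of~\cite{FGL}, which is
\LK\ extended with $(\textsf{Pol})$ and cuts on literals.
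Figure~\ref{fig:rules} lists the rules that can occur in such a
derivation. There, $\Pol$ is a set of literals with no two opposite
ones, and $\lit(\Gamma)=\Pol\cap\Gamma$. The set $\Pol;A$ is
$\Pol\cup\{A\}$ if $A$ is a literal with $A^\perp\notin\Pol$, and is
$\Pol$ otherwise. The premisses of $(\textsf{Init}_1)$ and
$(\textsf{Init}_2)$ are the \emph{calls} of the proof.
\end{definition}

\begin{figure}[ht]
\[
\begin{array}{|c|}
\hline\\[-6pt]
\dfrac{\Gamma\seq[A]\quad\Gamma\seq[B]}{\Gamma\seq[A\wedge^+B]}\,(\wedge^+)
\qquad
\dfrac{\lit(\Gamma),l^\perp\models_\T}{\Gamma\seq[l]}\,(\textsf{Init}_1)\ l\in\Pol
\qquad
\dfrac{\Gamma\seq l}{\Gamma\seq[l]}\,(\textsf{Release})\ l\notin\Pol
\\[16pt]
\dfrac{\Gamma,A^\perp\vdash^{\Pol;A^\perp}\Delta}{\Gamma\seq A,\Delta}\,(\textsf{Store})
\qquad
\dfrac{\Gamma,A^\perp\seq[A]}{\Gamma,A^\perp\seq}\,(\textsf{Select})\ A^\perp\notin\Pol
\qquad
\dfrac{\lit(\Gamma)\models_\T}{\Gamma\seq}\,(\textsf{Init}_2)
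\\[16pt]
\dfrac{\Gamma\vdash^{\Pol;l}}{\Gamma\seq}\,(\textsf{Pol})\ \lit(\Gamma),l^\perp\models_\T
\qquad
\dfrac{\Gamma\seq l\quad\Gamma\seq l^\perp}{\Gamma\seq}\,(\textsf{cut})
\\[12pt]\hline
\end{array}
\]
\caption{The rules of \LK\ with cuts on literals, for clause sets}
\label{fig:rules}
\end{figure}

We count a conflict only once, however many calls it answers.

\begin{definition}[Covers]
A finite set $\Cov$ of conflicts \emph{supports} a proof if each call
includes a member of $\Cov$ or two opposite literals. It is a
\emph{cover} of $F$ if every truth assignment that satisfies $F$ makes
all the literals of some member of $\Cov$ true. A cover is
\emph{analytic} if all its atoms occur in $F$.

We call $F$ \emph{refutable} if it has a cover. By the axioms, this
means that under each satisfying assignment the true theory literals
on the atoms of $F$ form a conflict. So a refutable $F$ has an
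analytic cover. We write $\calls(F)$ for the least cardinality of an
analytic cover, and $\calls^*(F)$ for that of an arbitrary cover.
\end{definition}

\begin{lemma}[Calls and covers]\label{lem:covers}\strut
\begin{enumerate}
\item A set that supports a proof for $F$ is a cover of $F$.
\item Consider a decision tree with $s$ nodes that queries atoms, and
  in which every branch falsifies a clause of $F$ or makes a member of
  $\Cov$ true. Then $F$ has a proof with $O(s|F|)$ inferences that is
  supported by $\Cov$ and only cuts on queried atoms.
\end{enumerate}
Hence $\calls^*(F)$ is the least number of conflicts that support a
proof for $F$, and $\calls(F)$ is that number for proofs that only cut
on atoms of $F$.
\end{lemma}
\begin{proof}\strut
\begin{enumerate}
\item Fix an assignment that satisfies $F$, and follow a branch from
  the root on which all left-hand formulae are true and all right-hand
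  formulae are false. Each rule allows this, so the branch ends in a
  call whose literals are all true.
\item Store all the clauses. If two unit clauses are opposite, close
  with $(\textsf{Select})$ and $(\textsf{Init}_1)$. Otherwise follow
  the tree, with $(\textsf{cut})$ and $(\textsf{Store})$ for each
  query that a stored literal does not already answer. All stored
  literals are then in $\Pol$. A true conflict is closed by
  $(\textsf{Init}_2)$, and a false clause by $(\textsf{Select})$,
  $(\wedge^+)$ and $(\textsf{Init}_1)$.
\end{enumerate}
For the last sentence, query all the atoms of $F$ and of the cover.
\end{proof}

\begin{lemma}[Upper bounds]\label{lem:upper}
Let $F$ be refutable. If $\T$ has a finite Helly number $h$, then
$\calls(F)=O(|F|^h)$. If $\T$ is $k$-local, then
$\calls^*(F)=O(|F|^k)$.
\end{lemma}
\begin{proof}
In the first case, take all conflicts of at most $h$ literals on the
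atoms of $F$. In the second, take all complete conflicts over at most
$k$ variables of $F$.
\end{proof}

To discuss the size of proofs with cuts on compound formulae, we use
the standard model of such proofs.

\begin{definition}[Frege refutations]
A \emph{Frege refutation} of $F$ is a derivation of falsity, in a
fixed propositional Frege system, from the clauses of $F$ and from
\emph{lemmas} $\bigvee C^\perp$, where $C$ is a conflict. Its size is
its number of symbols, an atom counting for one. It is \emph{analytic}
if all its atoms occur in $F$, in which case its size is at least
$\calls(F)$.
\end{definition}

\begin{remark}
The known lower bounds on $\calls$ use chains of
``diamonds''~\cite{SSB,BDM} and similar formulae, whose satisfying
assignments share no conflicts~\cite{BDM,HHK}. Robere, Kolokolova and
Ganesh~\cite{RKG} relate solvers with and without new atoms to two
extensions of resolution.

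For an arbitrary theory, it is not enough to duplicate the parts of a
large minimal conflict. The atoms of an unused copy also receive truth
values, which the procedure sees and which may create a small
conflict. Sections~\ref{sec:infinite} and~\ref{sec:transmit} give two
ways of choosing these values harmlessly. Section~\ref{sec:silent}
shows that the Helly number is finite when neither way applies.
\end{remark}

%======================================================================
\section{Theories of infinite rank}\label{sec:infinite}

In this section, every unused copy of a variable imitates one fixed
variable.

\begin{definition}[Tight pairs]
A \emph{tight pair of order $n\geq1$} consists of a gadget $O$ and a
complete gadget $K$ over some $V$, together with a set
$X\subseteq V\setminus\var(O)$ of $n$ variables and a variable
$y\in V\setminus X$. We require that $K\cup O$ be a conflict, and that
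$(K|V\setminus\{x\})\cup O$ be consistent for every $x\in X$.

For $t\geq r$, take new variables $z_{x,j}$ and propositional atoms
$s_{x,j}$, where $x\in X$ and $1\leq j\leq t$. The clause set $G_t$
contains
\begin{itemize}
\item the literals of $O$, as unit clauses;
\item the clause $s_{x,1}\vee\cdots\vee s_{x,t}$, for each $x\in X$;
\item the clause
  $s_{x_1,j_1}^\perp\vee\cdots\vee s_{x_q,j_q}^\perp\vee
  l\{z_{x_1,j_1}/x_1,\ldots,z_{x_q,j_q}/x_q\}$, for each $l\in K$
  whose variables in $X$ are $x_1,\ldots,x_q$, and for all
  $j_1,\ldots,j_q$.
\end{itemize}
\end{definition}

\begin{remark}\label{rem:tight}
An assignment that satisfies $G_t$ makes a copy of $K\cup O$ true, so
$G_t$ is refutable. Its size is $O(|O|+|K|t^r)$.

If $\T$ has infinite rank, there are tight pairs of arbitrarily large
order. Indeed, take a counter-example to rank at most $w$, and shrink
$V$ as far as possible while keeping $V\cap\var(O)$ and the conflict.
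More than $w$ variables outside $\var(O)$ remain. Call one of them $y$
and put the others in $X$. If $\T$ is not local, this can be done with
$O=\emptyset$, and then $|K|=O(n^r)$.
\end{remark}

The counting argument in the next proof is that of the satisfiability
coding lemma of Paturi, Pudl\'ak and Zane~\cite{PPZ}.

\begin{lemma}[Lower bound from a tight pair]\label{lem:tight}
For a tight pair of order $n$, we have $\calls(G_t)\geq(t/r)^{n/r}$.
If $O=\emptyset$, the same bound holds for $\calls^*(G_t)$.
\end{lemma}
\begin{proof}
For $\lambda:X\to\{1,\ldots,t\}$, let $\phi_\lambda$ be the
substitution that sends each $z_{x,\lambda(x)}$ to $x$, fixes
$V\setminus X$ and $\var(O)$, and sends every other variable to $y$.
Put
\[\sigma_\lambda=O\cup\{l\mid\phi_\lambda(l)\in K\}.\]
The set $K\cup O$ has no two opposite literals: one of them would be
in $O$, so both would be in a consistent set
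$(K|V\setminus\{x\})\cup O$. Hence $\sigma_\lambda$ has none either.
It gives a value to every theory atom of $G_t$, and to every theory
atom at all if $O=\emptyset$. It satisfies $G_t$ once $s_{x,j}$ is
made true exactly for $j=\lambda(x)$. So it suffices to show, for
every conflict $C$, that $H=\{\lambda\mid C\subseteq\sigma_\lambda\}$
has at most $t^n(r/t)^{n/r}$ elements.

Let $\lambda\in H$ and $x\in X$. Let $\phi'$ be $\phi_\lambda$, except
that $z_{x,\lambda(x)}$ is sent to $y$. The conflict $\phi'(C)$ does
not mention $x$, so it is not included in $K\cup O$. Choose $l_x\in C$
with $\phi'(l_x)\notin K\cup O$. Then $l_x\notin O$ and $l_x$ contains
$z_{x,\lambda(x)}$. Let $X_x$ be the set of those $x'\in X$ such that
$l_x$ contains some $z_{x',j}$. We have $x\in X_x$ and $|X_x|\leq r$.

Suppose that $\mu\in H$ agrees with $\lambda$ on $X_x\setminus\{x\}$.
Then $z_{x,\mu(x)}$ occurs in $l_x$, since otherwise
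$\phi_\mu(l_x)=\phi'(l_x)$ and $l_x\notin\sigma_\mu$. This leaves at
most $r$ possibilities for $\mu(x)$.

Assume $H\neq\emptyset$. Order $X$ uniformly at random, and draw an
element of $H$ one coordinate at a time, each uniformly among the
values that can still be extended to an element of $H$. For a fixed
$\lambda\in H$, let $f$ be the number of those $x$ that come last in
$X_x$. Given the order, $\lambda$ is drawn with probability at least
$t^{-n}(t/r)^f$. The expectation of $f$ is at least $n/r$, so by
convexity $\lambda$ is drawn with probability at least
$t^{-n}(t/r)^{n/r}$. These probabilities add up to $1$, which gives
the bound on $|H|$.
\end{proof}

\begin{lemma}[Refuting $G_t$ with new atoms]\label{lem:tightshort}
If $\T$ is local, there is a number $d$, depending only on $\T$, such
that for each fixed tight pair the sets $G_t$ have Frege refutations
of size $O(t^d)$.
\end{lemma}
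\begin{proof}
Let $\T$ be $k$-local, with $k\geq r$. Fix a Frege refutation of the
unit clauses $K\cup O$ whose lemmas have at most $k$ variables each.
Let $s'_{x,j}$ be the formula saying that $j$ is the least index such
that $s_{x,j}$ holds. In the refutation, replace every theory atom
$\alpha$, whose variables in $X$ are $x_1,\ldots,x_q$, with
\[\bigvee_{j_1,\ldots,j_q}\bigl(s'_{x_1,j_1}\wedge\cdots\wedge s'_{x_q,j_q}
\wedge\alpha\{z_{x_1,j_1}/x_1,\ldots,z_{x_q,j_q}/x_q\}\bigr).\]
We derive each transformed hypothesis by a case analysis on the least
indices of its variables. There are at most $t^k$ cases, and in each
of them the hypothesis reduces to a renamed lemma or to a literal
supplied by a clause of $G_t$. Each of these derivations has
polynomial size, with a degree that depends only on $k$, and their
number does not depend on $t$.
\end{proof}

%======================================================================
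\section{Templates for theories of finite rank}

In this section we represent a theory of finite rank by structures in
which gadgets define only finitely many relations of each arity. The
idea of obtaining such structures from an equivalence of finite index
is that of Bodirsky, Hils and Martin~\cite{BHM}.

\begin{notation}
We write $G(\bar v)$ for a gadget with a distinguished tuple $\bar v$
of distinct variables. Its other variables are \emph{private}, and are
renamed apart when such gadgets are combined.

In a structure $\B$, a \emph{solution} of $G$ is a valuation that
makes its literals true. The \emph{projection} $G[\bar v]$ is the set
of values of $\bar v$ in the solutions, and $G(\bar v)$ \emph{holds
at} the elements of that set. We call a relation \emph{definable} if
it is a projection of a gadget.
\end{notation}

\begin{definition}[Templates]
Finitely many structures are \emph{templates} for $\T$ if the
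consistent gadgets are exactly those with a solution in one of them,
and if each of these structures $\B$ satisfies the following.
\begin{itemize}
\item[(T1)] There are finitely many definable relations of each arity.
\item[(T2)] For each tuple $\bar e$ of distinct elements, some gadget
  $O(\bar v)$ holds at $\bar e$ and is such that $O\cup G$ is a
  conflict for every $G(\bar v)$ that does not hold at $\bar e$.
\item[(T3)] For some $k\geq r$, a complete gadget has a solution
  whenever all its restrictions to at most $k$ variables have one.
\end{itemize}
\end{definition}

\begin{lemma}[Existence of templates]\label{lem:templates}
Every theory of finite rank has templates.
\end{lemma}
\begin{proof}
Let $\T$ have rank at most $w$. Call $G(\bar v)$ and $G'(\bar v)$
\emph{equivalent} if $G\cup H$ and $G'\cup H$ are conflicts for the
same gadgets $H(\bar v)$. By Remark~\ref{rem:complete} it suffices to
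test complete gadgets $H$, and by the definition of rank it suffices
to test those with at most $w$ private variables. So there are
finitely many equivalence classes for each $\bar v$.

Given a consistent gadget $K_0$, we build consistent gadgets
$K_0\subseteq K_1\subseteq\cdots$ over a countably infinite set of
variables. Enumerate all the $G(\bar v)$ over that set. At each stage,
give the next one fresh private variables, and add it if the result is
consistent. By axioms 1 to 3, the union contains exactly one of
$\alpha,\alpha^\perp$ for each theory atom $\alpha$. It therefore
describes a structure $\B$ whose elements are the variables. In $\B$,
the gadget $K_0$ has a solution, and every gadget with a solution is
consistent by axioms 2 and 4.

For a tuple $\bar e$ of distinct elements, $G(\bar e)$ fails to hold
at $\bar e$ if and only if $K_i\cup G$ is a conflict for some $i$, the
private variables of $G$ being fresh. Indeed, if it fails then it was
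rejected at its stage. If it holds, then for large $i$ some
substitution maps $K_i\cup G$ into $K_i$. Consequently, equivalent
gadgets hold at the same tuples of distinct elements.
\begin{itemize}
\item[(T1)] The relation $G[\bar v]$ is determined by the classes of
  the gadgets obtained from $G$ by identifying variables of $\bar v$
  in all possible ways.
\item[(T2)] Take $O=K_i$, with $i$ large enough for one representative
  of each class that fails at $\bar e$.
\item[(T3)] Let $K$ be complete and without solution, and let $O$ be
  given by (T2) for the empty tuple. Then $K\cup O$ is a conflict, and
  so is $(K|V')\cup O$ for some $V'$ with $|V'|\leq w$. As $O$ has a
  solution and shares no variable with $K$, the gadget $K|V'$ has
  none.
\end{itemize}
Finally, the gadgets with a solution in $\B$ form a union of classes
for the empty tuple. Only finitely many such unions arise as $K_0$
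varies, and we keep one structure for each.
\end{proof}

%======================================================================
\section{Segments that transmit}\label{sec:transmit}

In this section and the next one, $\T$ has templates and $\B$ is one
of them. We first show that a chain of diamonds can be built from any
gadget that carries information over arbitrary distances.

\begin{definition}[Segments]
A \emph{segment} is a gadget $S(\bar p,\bar x,\bar x')$ in which
$\bar x$ and $\bar x'$ have the same length. Its \emph{relation at} a
value $\bar c$ of $\bar p$ is
$S_{\bar c}=\{(\bar a,\bar b)\mid S\text{ holds at }(\bar c,\bar a,\bar b)\}$.
The \emph{concatenation} $S\cdot S'$ shares $\bar p$, and identifies
the $\bar x'$ of $S$ with the $\bar x$ of $S'$. Its relation is the
composition $S_{\bar c}S'_{\bar c}$, which we write from left to
right.

By (T1), the powers of $S_{\bar c}$ form a finite semigroup, so
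exactly one of them, say $\eps$, satisfies $\eps\eps=\eps$. We say
that $S$ \emph{transmits at $\bar c$} if
$\eps\neq\dom\eps\times\ran\eps$, and that $S$ \emph{transmits} if
this happens for some $\bar c$.
\end{definition}

\begin{lemma}[Switch]\label{lem:switch}
Suppose that some segment transmits at $\bar c$. Then there are a
segment $W$ and a gadget $\Lambda$ such that the relations $\rho$,
$\rho'$, $\Omega$ of $W\cup\Lambda$, $W\cup\Lambda^\perp$, $W$ at
$\bar c$ satisfy
\[\rho\rho=\rho,\qquad \rho\subseteq\rho',\qquad \rho\subsetneq\Omega,
\qquad \rho\Omega=\Omega\rho=\Omega.\]
\end{lemma}
\begin{proof}
All relations are taken at $\bar c$. Replacing the segment with one of
its powers, we get a segment $S$ whose relation $\eps$ is idempotent
and differs from $\Omega:=\dom\eps\times\ran\eps$. Note that $\Omega$
is transitive and that $\eps\Omega=\Omega\eps=\Omega$.

Delete the literals of $S$ one at a time, to get segments
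$S=S_0\supset S_1\supset\cdots\supset S_m=\emptyset$. Let $\rho_i$ be
the relation of $S\cdot S_i\cdot S$, so that
\[\eps=\rho_0\subseteq\rho_1\subseteq\cdots\subseteq\rho_m=\Omega.\]
As $\rho_i=\rho_i\eps\subseteq\rho_i\rho_i$, the powers of $\rho_i$
increase, and by (T1) they reach its transitive closure $\rho_i^+$.
Choose $i$ such that $\rho_i^+\neq\Omega=\rho_{i+1}^+$. Put
$\rho=\rho_i^+$, and let $R$ be a segment with relation $\rho$. We
have $\eps\subseteq\rho\subsetneq\Omega$ and
$\rho=\rho\rho=\eps\rho=\rho\eps$, and also
$\rho\Omega=\Omega\rho=\Omega$.

Write $S_i=S_{i+1}\cup\{l\}$. Then
\begin{itemize}
\item $R\cdot S_i\cdot R$ has relation $\rho\rho_i\rho=\rho$;
\item $R\cdot(S_{i+1}\cup\{l^\perp\})\cdot R$ has a relation $\gamma$
  such that $\gamma=\rho\gamma=\gamma\rho=\eps\gamma\eps$;
\item $R\cdot S_{i+1}\cdot R$ has relation $\rho\cup\gamma$, which
  lies between $\rho_{i+1}$ and $\Omega$.
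\end{itemize}
We can therefore choose $d\geq1$ such that $\gamma^d$ is idempotent
and
\[\Omega=(\rho\cup\gamma)^d=\rho\cup\gamma\cup\cdots\cup\gamma^d.\]
Let $W$ be the concatenation of $d$ copies of $R\cdot S_{i+1}\cdot R$,
and let $\Lambda$ consist of the $d$ corresponding copies of $l$. The
relations of $W\cup\Lambda$, $W\cup\Lambda^\perp$ and $W$ are $\rho$,
$\gamma^d$ and $\Omega$. It remains to prove $\rho\subseteq\gamma^d$.

Since $\rho\neq\Omega$, the relation $\gamma=\eps\gamma\eps$ is not
empty, so it contains a pair in $\ran\eps\times\dom\eps$. Hence
\[\Omega\subseteq\Omega\gamma\Omega\subseteq\bigcup_{j\geq1}\gamma^j.\]
Take a pair in $\rho=\rho^d$, and a $\rho$-path
$\bar a_0,\ldots,\bar a_d$ between its two components. Each step
$(\bar a_{u-1},\bar a_u)$ is in some $\gamma^{j_u}$ with $j_u\geq1$.
Two of the $d+1$ partial sums of $j_1,\ldots,j_d$ are congruent modulo
$d$. So some $(\bar a_u,\bar a_v)$ with $u<v$ is in a positive power
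of $\gamma^d$, that is, in $\gamma^d$. As
$\rho\gamma=\gamma\rho=\gamma$, we get
$(\bar a_0,\bar a_d)\in\gamma^d$.
\end{proof}

\begin{definition}[The clause sets $F_n$]\label{def:Fn}
In the situation of Lemma~\ref{lem:switch}, choose
$(\bar a,\bar b)\in\Omega\setminus\rho$. Let $\bar e$ list the
distinct entries of $\bar c,\bar a,\bar b$, and let $O(\bar v)$ be
given by (T2) for $\bar e$.

For $n\geq3$, let $\bar p,\bar x_0,\bar x_n$ be the tuples of
variables from $\bar v$ that correspond to $\bar c,\bar a,\bar b$,
possibly with repetitions. Let $\bar x_1,\ldots,\bar x_{n-1}$ be
tuples of new variables. For $1\leq i\leq n$ and $\beta\in\{0,1\}$,
let $U_i^\beta=W_i^\beta\cup\Lambda_i^\beta$ be a copy of
$W\cup\Lambda$ on $(\bar p,\bar x_{i-1},\bar x_i)$, with its own
private variables.

The set $F_n$ contains the literals of $O$ and of all the $W_i^\beta$
as unit clauses. For each $i$, it also contains all the clauses
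$l\vee l'$ with $l\in\Lambda_i^0$ and $l'\in\Lambda_i^1$.
\end{definition}

\begin{lemma}[Lower bound from a switch]\label{lem:Fn}
The set $F_n$ is refutable, has size $O(n)$, and satisfies
$\calls(F_n)\geq2^n$.
\end{lemma}
\begin{proof}
An assignment that satisfies $F_n$ makes, for each $i$, all the
literals of some $U_i^{\beta_i}$ true. The gadget
$\bigcup_iU_i^{\beta_i}$ does not hold at $\bar e$, because
$(\bar a,\bar b)\notin\rho^n$. By (T2), its union with $O$ is a
conflict.

For $\beta\in\{0,1\}^n$, put
$A_i^\beta=\Lambda_i^{\beta_i}\cup(\Lambda_i^{1-\beta_i})^\perp$ and
\[\sigma_\beta=O\cup\bigcup_i\bigl(W_i^0\cup W_i^1\cup A_i^\beta\bigr).\]
Let $\sigma_\beta^{-i}$ be the same union without the term
$A_i^\beta$. It has a solution in $\B$. Indeed
$(\bar a,\bar b)\in\Omega=\rho^{i-1}\Omega\rho^{n-i}$, where the
$\Omega$-step satisfies both copies of $W$, and each $\rho$-step
satisfies one copy of $W\cup\Lambda$ and one of $W\cup\Lambda^\perp$
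since $\rho\subseteq\rho'$. So $\sigma_\beta^{-i}$ is consistent.

As $n\geq3$, any two literals of $\sigma_\beta$ lie in a common
$\sigma_\beta^{-i}$ and are not opposite. Thus $\sigma_\beta$ is an
assignment to the atoms of $F_n$, and it satisfies $F_n$. If
$\beta_i\neq\beta'_i$ then $A_i^{\beta'}=(A_i^\beta)^\perp$, so
$\sigma_\beta\cap\sigma_{\beta'}\subseteq\sigma_\beta^{-i}$. No
conflict is therefore included in two of these $2^n$ assignments.
\end{proof}

\begin{lemma}[Refuting $F_n$ with new atoms]\label{lem:Fnshort}\strut
\begin{enumerate}
\item If $\T$ has finite rank, the sets $F_n$ have Frege refutations
  of polynomial size.
\item If $\T$ has amalgamation, they have proofs of polynomial size in
  the system of Figure~\ref{fig:rules}.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y_i$ be the set of the variables of $\bar v$, $O$ and $\bar x_i$.
Its size does not grow with $n$, and $Y_0=Y_n$.
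\begin{enumerate}
\item Let $\T$ have rank at most $w$. Let $O_i$ be the union of $O$
  with a chain of $n-i$ copies of $W\cup\Lambda$ from $\bar x_i$ to
  $\bar x_n$, whose variables outside $Y_i$ are new. Let $\theta_i$ be
  the disjunction of the formulae $\bigwedge M$ such that $M$ is
  complete over $Y_i$ and at most $w$ other variables of $F_n$, and
  $M\cup O_i$ is a conflict. It has polynomial size.

  Since $O_0$ is a conflict, $\theta_0$ follows by a case analysis on
  the atoms over $Y_0$. Each disjunct of $\theta_n$ is refuted by one
  lemma and the unit clauses $O$.

  To derive $\theta_i$ from $\theta_{i-1}$, distinguish cases on a
  true disjunct $M$, on a true copy $U_i^\beta$, and on the values of
  all atoms over the variables of $M$, $U_i^\beta$ and $Y_i$. There
  are polynomially many cases, each giving a complete gadget
  $K\supseteq M\cup U_i^\beta$. The set $M\cup U_i^\beta\cup O_i$ is
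  an instance of the conflict $M\cup O_{i-1}$, so $K\cup O_i$ is a
  conflict. By the definition of rank, a restriction of $K$ is a
  disjunct of $\theta_i$.

\item By Lemma~\ref{lem:covers}, it suffices to give a decision tree
  of depth $O(\log n)$. Querying all atoms over $Y_i$ yields a
  complete gadget $\tau_i$. Call an interval $[i,j]$ \emph{bad} if
  $\tau_i$ and $\tau_j$ are known and
  $\tau_i\cup U_{i+1}^0\cup\cdots\cup U_j^0\cup\tau_j$ is a conflict.

  First query the atoms over $Y_0$. Either a unit clause of $O$ is
  false, or $[0,n]$ is bad. Given a bad interval with midpoint $m$,
  query the atoms over $Y_m$. The gadgets of the two halves both
  include $\tau_m$ and share only variables of $Y_m$, so by
  amalgamation one half is bad.

  After $O(\log n)$ rounds, some $[j-1,j]$ is bad, and it remains so
  with $U_j^1$ in place of $U_j^0$. Query the atoms of both copies.
  Either a clause of $F_n$ is false, or one copy is true and completes
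  a true conflict.\qedhere
\end{enumerate}
\end{proof}

%======================================================================
\section{When no segment transmits}\label{sec:silent}

Throughout this section we assume that no segment transmits in $\B$,
and we bound the size of the minimal gadgets without solution.

The plan, which opposes cycles of implications to obstructions of
bounded size, comes from the study of first-order definable constraint
satisfaction problems. See Larose and Tesson~\cite{LT} for finite
structures, and Dorochko and Wrona~\cite{DW} for finitely bounded
homogeneous ones.

\subsection{Gadgets of bounded width}

As usual, a \emph{tree decomposition} of a gadget is a tree of sets of
variables, called \emph{bags}. The variables of each literal lie in
one bag, and the bags that contain a given variable form a subtree.

\begin{lemma}[Pumping]\label{lem:pump}
For each $k$ there is $h$ with the following property. If a gadget $K$
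has a tree decomposition with bags of size at most $k$, and is minimal
among the gadgets without solution, then $|K|\leq h$.
\end{lemma}
\begin{proof}
We may assume that the tree is rooted and at most binary, and that its
leaves correspond bijectively to the literals. Some branch has at
least $\log_2|K|$ binary nodes. The subtrees along it give a chain
$L_0\subsetneq L_1\subsetneq\cdots$ of at least $\log_2|K|$ subsets of
$K$. The set $I_i$ of the variables shared by $L_i$ and
$K\setminus L_i$ has at most $k$ elements.

Suppose that $|K|$ is large. By the sunflower lemma, many of the $I_i$
have the same pairwise intersection, which we list as $\bar p$. By
(T1), there are among them $I_i=(\bar p,\bar x)$ and
$I_j=(\bar p,\bar x')$, with $i<j$ and $\bar x,\bar x'$ of the same
length, such that
\[L_i[\bar p,\bar x]=L_j[\bar p,\bar x']\qquad\text{and}\qquad
(K\setminus L_i)[\bar p,\bar x]=(K\setminus L_j)[\bar p,\bar x'].\]
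Consider the segment $S=L_j\setminus L_i$ on
$(\bar p,\bar x,\bar x')$. By minimality, $K\setminus S$ has a
solution. Let $\bar c$ be its value on $\bar p$, and let $A$ and $A'$
be the sections at $\bar c$ of the two displayed relations. Both are
non-empty, and they are disjoint because $K$ has no solution.

The variables $\bar x'$ do not occur in $L_i$, and the variables
$\bar x$ do not occur in $K\setminus L_j$. So the two equations say
that the image of $A$ under $S_{\bar c}$ is $A$, and that the preimage
of $A'$ is $A'$. The same holds for the idempotent power $\eps$. Hence
$A$ meets $\dom\eps$ and $A'$ meets $\ran\eps$, while $\eps$ contains
no pair of $A\times A'$. Thus $S$ transmits, a contradiction.
\end{proof}

\subsection{Simultaneous restrictions}

\begin{definition}[Networks and splittable relations]
A \emph{constraint} $E(\bar u)$ is a definable relation $E$ applied to
a tuple of distinct variables, and a \emph{network} is a finite set of
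constraints. Literals can be read as constraints. Conversely, a
network can be read as a gadget, by expanding each constraint with its
own private variables.

A non-empty definable relation is \emph{minimal} if it has no
non-empty definable proper subset. It is \emph{splittable} if it is
not minimal, but its projection to each proper subset of the
coordinates is minimal.
\end{definition}

\begin{lemma}[Simultaneous restriction]\label{lem:free}
Every splittable relation $D$ has a non-empty definable proper subset
$E$ with the following property. Suppose that a network $\N$ has
projection $D$ on each of the tuples $\bar u_1,\ldots,\bar u_m$, where
$m\geq1$, and that their sets of variables are pairwise different.
Then $\N\cup\{E(\bar u_1),\ldots,E(\bar u_m)\}$ has a solution.
\end{lemma}
\begin{proof}
Consider the finitely many non-empty definable proper subsets of $D$.
Draw an arrow from $E$ to $E'$ if there are a network $\N$ and tuples
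$\bar u,\bar u'$, with different sets of variables, such that
\[\N[\bar u]=\N[\bar u']=D\qquad\text{and}\qquad
(\N\cup\{E(\bar u)\})[\bar u']=E'.\]
If no arrow leaves $E$, we are done: add the constraints $E(\bar u_i)$
one at a time, and the projections on the remaining tuples stay equal
to $D$.

Otherwise some $E$ lies on a cycle. Glue the networks along that
cycle, identifying the $\bar u'$ of each one with the $\bar u$ of the
next. The result has projection $D$ on its first and last tuples, and
the relation that it defines between them maps $E$ onto $E$.

The variables shared by these two tuples define a partial injection
between their positions. It is not total, since it is not total for
the first network of the cycle. Going round the cycle several times,
we make this injection idempotent, so that it is the identity on a
proper subset of the positions. After reordering the positions, we
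have a segment $S(\bar p,\bar x,\bar x')$, where $\bar p$ occupies
that subset.

Take $(\bar c,\bar b)\in D\setminus E$. The projection of $D$ to the
positions of $\bar p$ is minimal, so it equals that of $E$. Hence
$(\bar c,\bar a)\in E$ for some $\bar a$. Every power of $S_{\bar c}$
has $\bar a$ in its domain and $\bar b$ in its range, and none
contains $(\bar a,\bar b)$. Thus $S$ transmits, a contradiction.
\end{proof}

\subsection{Arbitrary gadgets}

We can now remove the bound on the width.

\begin{lemma}[Small obstructions]\label{lem:helly}
There is $h$ such that every gadget without solution in $\B$ includes
one with at most $h$ literals.
\end{lemma}
\begin{proof}
Take $k$ from (T3). Let $\N$ be a network on a finite set $V$ of
variables, with constraints of arity at most $k$. An \emph{unfolding}
of $\N$ is a network $Q$, together with a tree decomposition with bags
of size at most $k$ and a map $\phi$ from its variables to $V$. The
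map must be injective on each bag and send constraints of $Q$ to
constraints of $\N$. Call $\N$ \emph{coherent} if all its unfoldings
have solutions.

It suffices to prove that every coherent gadget $K$ has a solution.
Indeed, a gadget without solution then has an unfolding without
solution. By Lemma~\ref{lem:pump}, at most $h$ literals of the
unfolding already have no solution, and neither does their image under
$\phi$.

So let $K$ be coherent. By (T1), it is included in a maximal coherent
network $\N$ on $V=\var(K)$. For a tuple $\bar x$ of at most $k$
distinct variables, let $L(\bar x)$ be the intersection of the
relations $Q[\bar u]$, where $Q$ is an unfolding of $\N$, $\bar u$
lies in one of its bags and $\phi(\bar u)=\bar x$.

Two unfoldings can be glued along such tuples. By (T1), a single
unfolding therefore attains $L(\bar x)$, which is thus definable and
non-empty. By gluing, any unfolding can also be extended so that it
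attains these relations on any given tuples within its bags. In
particular, the projection of $L(\bar x)$ to a subtuple $\bar x'$ is
$L(\bar x')$.

We claim that every $L(\bar x)$ is minimal. If not, take a shortest
$\bar x$ for which $D=L(\bar x)$ is not minimal. Then $D$ is
splittable. Let $E$ be given by Lemma~\ref{lem:free}, and note that
$E(\bar x)\notin\N$.

An unfolding of $\N\cup\{E(\bar x)\}$ consists of an unfolding $Q$ of
$\N$ and of constraints $E(\bar u_i)$, for distinct tuples with
$\phi(\bar u_i)=\bar x$. Their sets of variables are pairwise
different, since $\phi$ determines the order within each tuple. Extend
$Q$ so that every $Q[\bar u_i]$ is $D$, and Lemma~\ref{lem:free} gives
a solution. So $\N\cup\{E(\bar x)\}$ is coherent, which contradicts
maximality and proves the claim.

Each atom with variables $\bar x$ has a constant truth value on the
minimal relation $L(\bar x)$. These values form a complete gadget over
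$V$ that includes $K$. Its restriction to any tuple $\bar x$ of at
most $k$ variables is satisfied by the elements of $L(\bar x)$. By
(T3), it has a solution.
\end{proof}

\begin{corollary}[The alternative]\label{cor:alt}
If $\T$ has templates, then its Helly number is infinite if and only
if some segment transmits in one of them.
\end{corollary}
\begin{proof}
If a segment transmits, use Lemmas~\ref{lem:upper} and~\ref{lem:Fn}.
If none does, apply Lemma~\ref{lem:helly} to a given conflict in each
template. The union of the resulting subsets has bounded size and has
no solution in any template, so it is a conflict.
\end{proof}

%======================================================================
\section{Elimination of new atoms}

When the Helly number is finite, Lemma~\ref{lem:upper} gives few
analytic lemmas, but not yet a short proof from them. In this section
we define the new atoms by small formulae in the old ones.

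We use the following standard fact~\cite{PW,Kra}. If a relational
first-order sentence with equality is valid, then its propositional
translations over domains of size $n$, where quantifiers become finite
conjunctions and disjunctions, have Frege proofs of size polynomial in
$n$.

\begin{lemma}[Elimination]\label{lem:elim}
Let $\T$ have a finite Helly number. If $F$ has a Frege refutation of
size $s$, then it has an analytic one of size polynomial in $s+|F|$.
\end{lemma}
\begin{proof}
Let $h$ be the Helly number. By Remark~\ref{rem:rank},
Lemma~\ref{lem:templates} and Corollary~\ref{cor:alt}, $\T$ has
templates and no segment transmits in them.

In this proof, networks may be infinite. Their projections are the
intersections of those of their finite subnetworks, and by (T1) each
is attained by a finite subnetwork. A network is \emph{solvable} if
all its finite subnetworks have solutions.

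\begin{enumerate}
\item \emph{In each template, every projection $\N[\bar x]$ of arity
  at most $r$ is attained by a subnetwork of bounded size.}

  We may assume that $\N$ is finite. Let $\bar a\notin\N[\bar x]$.
  Identify the variables of $\bar x$ as the entries of $\bar a$ are
  identified, and take $O$ from (T2) for the distinct entries. The
  union of $O$ with the resulting gadget is a conflict. So $h$
  constraints of $\N$ suffice for that conflict, and they exclude
  $\bar a$. Repeating this, we get a strictly decreasing sequence of
  definable relations, whose length is bounded by (T1).

\item \emph{A set of literals can be completed in a bounded number of
  stages.}

  Let $V$ be a linearly ordered set of variables, and let $\N_0$ be a
  set of theory literals over $V$ that includes no conflict. There are
  finitely many templates, so $\N_0$ is solvable in one of them. We
  work in the first such template.

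  List its splittable relations of arity at most $r$ as
  $D_1,\ldots,D_m$, by increasing arity, and with each relation before
  its proper subsets. Take $E_i\subsetneq D_i$ from
  Lemma~\ref{lem:free}, and put
  \[\N_i=\N_{i-1}\cup\{E_i(\bar x)\mid
  \bar x\text{ is increasing and }\N_{i-1}[\bar x]=D_i\}.\]
  Each $\N_i$ is solvable, by Lemma~\ref{lem:free} applied to large
  enough finite subnetworks.

  Every $\N_m[\bar x]$ of arity $j\leq r$ is minimal, by induction on
  $j$. Indeed, during the stages of arity $j$, the projection on an
  increasing tuple $\bar x$ is minimal or splittable. It can only
  shrink, and does so at stage $i$ if it equals $D_i$. So after stage
  $i$ it is minimal or is some $D_{i'}$ with $i'>i$.

  It follows that $\N_m$ entails exactly one of $\alpha,\alpha^\perp$
  for each theory atom $\alpha$ over $V$. The entailed literals
  include $\N_0$, and include no conflict.

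\item \emph{This completion is first-order.}

  Describe $\N_0$ by two relation symbols for each predicate, one for
  each sign. Networks of bounded size have finitely many shapes. So by
  item 1, the choice of the template and membership in each $\N_i$ are
  expressed by first-order formulae in these symbols and the order.
  The same then holds for ``$\N_m$ entails $\alpha$'', and we call
  this formula $\alpha^*$.

  Consider the sentence: ``if the order is linear and $\N_0$ includes
  no conflict of at most $h$ literals, then the assignment
  $\alpha\mapsto\alpha^*$ satisfies $\N_0$ and makes no conflict of at
  most $h$ literals true''. It depends only on $\T$, and it is valid
  by item 2.
\end{enumerate}

Now let $V$ be the set of variables of $F$ and of its refutation,
which we may assume non-empty, and order it in any way. Translate the
sentence over $V$. Read ``$l\in\N_0$'' as $l$ if the atom of $l$
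occurs in $F$, and as falsity otherwise. Each $\alpha^*$ becomes a
formula of polynomial size in the atoms of $F$, and the hypothesis of
the sentence follows from analytic lemmas.

We thus get analytic derivations, of polynomial size, of
$\alpha\leftrightarrow\alpha^*$ for the theory atoms of $F$, and of
the image under $\alpha\mapsto\alpha^*$ of each lemma over $V$ with at
most $h$ literals. Every other lemma is a weakening of one of these.

In the given refutation, substitute $\alpha^*$ for each theory atom
$\alpha$, and falsity for each propositional atom that is not in $F$.
All its hypotheses are now derivable, and the result is analytic.
\end{proof}

%======================================================================
\section{Classification}

We can now put the cases together. The first two theorems assume
nothing about models: only the four axioms and the finite relational
signature are used.

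\begin{theorem}[Number of calls]\label{th:calls}
Let $\T$ be a theory over a finite relational signature.
\begin{enumerate}
\item $\calls(F)$ is bounded by a polynomial in $|F|$, for all
  refutable $F$, if and only if the Helly number of $\T$ is finite.
\item $\calls^*(F)$ is so bounded if and only if $\T$ is local. If
  $\T$ is not local, then $\calls^*(F)\geq2^{\Omega(|F|^{1/r})}$ on an
  infinite family of refutable sets of unbounded size.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are Lemma~\ref{lem:upper}.
\begin{enumerate}
\item Suppose that the Helly number is infinite.
  \begin{itemize}
  \item If the rank is infinite, fix a tight pair of order $n$. As $t$
    grows, $|G_t|=O(t^r)$, while $\calls(G_t)\geq(t/r)^{n/r}$ by
    Lemma~\ref{lem:tight}. This excludes every polynomial of degree
    less than $n/r^2$, and $n$ is arbitrarily large.
  \item If the rank is finite, some segment transmits by
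    Lemma~\ref{lem:templates} and Corollary~\ref{cor:alt}, and
    Lemma~\ref{lem:Fn} applies.
  \end{itemize}
\item If $\T$ is not local, take the tight pairs with $O=\emptyset$ of
  Remark~\ref{rem:tight}, and $t=2r$. Then $|G_t|=O(n^r)$, and
  $\calls^*(G_t)\geq2^{n/r}$ by Lemma~\ref{lem:tight}.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}[Cost of eliminating new atoms]\label{th:size}
For a local theory $\T$ over a finite relational signature, the
following are equivalent:
\begin{enumerate}
\item the Helly number of $\T$ is finite;
\item there is a polynomial $p$ such that every $F$ with a Frege
  refutation of size $s$ has an analytic one of size at most
  $p(s+|F|)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:elim} gives one direction. For the other, suppose that
the Helly number is infinite.
\begin{itemize}
\item If the rank is infinite, the sets $G_t$ have refutations of size
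  $O(t^d)$ by Lemma~\ref{lem:tightshort}, and their analytic
  refutations have size at least $(t/r)^{n/r}$. The order $n$ is
  arbitrarily large, and $d$ does not depend on it.
\item If the rank is finite, the sets $F_n$ exist as in the previous
  proof. They have refutations of polynomial size by
  Lemma~\ref{lem:Fnshort}(1), and their analytic refutations have size
  at least $2^n$.\qedhere
\end{itemize}
\end{proof}

For the theories of finite or $\omega$-categorical structures, there
is nothing between a polynomial and an exponential number of calls. We
use Bodirsky's theorem~\cite{Bod} that such a structure is
homomorphically equivalent to a finite or $\omega$-categorical one,
its \emph{model-complete core}, whose endomorphisms are embeddings and
whose orbits of tuples have primitive positive definitions.

\begin{corollary}[$\omega$-categorical theories]\label{cor:omega}
Let the conflicts of $\T$ be the gadgets without solution in a finite
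or countable $\omega$-categorical structure, and let the Helly number
be infinite. Then $\calls(F)\geq2^{\Omega(|F|^{1/r})}$ on a family of
refutable sets of unbounded size. If $\T$ is local, the bound is
$2^{\Omega(|F|)}$.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:calls}(2), we may assume that $\T$ is local. Add
the complements of the relations to the structure, and let $\B$ be the
model-complete core. Each relation and its added complement remain
complementary in $\B$, since the composite of the two homomorphisms is
an embedding.

Then $\B$ is a template for $\T$. Property (T1) holds by the
Ryll-Nardzewski theorem, and (T3) by locality. For (T2), take the
definition of the orbit of $\bar e$. Its equalities can be eliminated
by substitution, because the entries of $\bar e$ are distinct. We
conclude with Corollary~\ref{cor:alt} and Lemma~\ref{lem:Fn}.
\end{proof}

%======================================================================
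\section{Consequences for the simulation of \DPLL}

We end with the system of Figure~\ref{fig:rules}, which was designed
in~\cite{FGL} to simulate \DPLL. Consider any solver in which the
decision procedure hands lemmas to a propositional engine. The
conflicts of a successful run form a cover, so a solver that keeps to
the atoms of $F$ needs at least $\calls(F)$ lemmas. This holds
whatever its policies for learning, restarts and theory propagation.

\begin{theorem}[Cuts on new literals]\label{th:dpll}
Let $\T$ be a local theory with amalgamation, over a finite relational
signature. Exactly one of the following holds.
\begin{enumerate}
\item The Helly number of $\T$ is finite. Every refutable $F$ has a
  proof that only cuts on atoms of $F$ and is supported by
  polynomially many conflicts.
\item There are sets $F_n$ of unit and binary clauses, of size $O(n)$,
  that have proofs of polynomial size in \LK\ with cuts on literals,
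  and such that $\calls(F_n)\geq2^n$.
\end{enumerate}
\end{theorem}
\begin{proof}
If the Helly number is finite, use Lemmas~\ref{lem:covers}
and~\ref{lem:upper}, which also exclude the second case. Otherwise,
the rank is still finite by Remark~\ref{rem:rank}. Some segment then
transmits, by Lemma~\ref{lem:templates} and Corollary~\ref{cor:alt},
and Lemmas~\ref{lem:Fn} and~\ref{lem:Fnshort}(2) apply.
\end{proof}

Since $\calls(F)\leq2^{|F|}$ always holds, the bound of the second
case is optimal up to a constant factor in the exponent.

\begin{remark}[Scope of the results]\strut
\begin{enumerate}
\item The proof of Lemma~\ref{lem:covers}(1) ignores polarities. So
  the lower bounds hold for every initial polarisation set.
\item Theorem~\ref{th:calls}(1) fails with function symbols. For the
  theory with the single axiom
  $P(x)\wedge Q(x)\Rightarrow P(f(x))$, the non-trivial minimal
  conflicts are the sets
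  \[\{P(t),Q(t),Q(f(t)),\ldots,Q(f^{m-1}(t)),P(f^m(t))^\perp\}.\]
  Their size is unbounded, but each is determined by two atoms, so
  $\calls(F)=O(|F|^2)$.
\item Lemma~\ref{lem:elim} introduces cuts on compound formulae. We do
  not claim a polynomial elimination within resolution or within the
  system of Figure~\ref{fig:rules}.
\item For local theories of infinite rank that fall outside
  Corollary~\ref{cor:omega}, our lower bound on $\calls$ is only
  superpolynomial. We do not know whether it is always exponential.
\end{enumerate}
\end{remark}

\end{document}
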